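# The Cost of a Long Horizon in Multilevel Path Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stable models, particle methods make the cost of path integral control polynomial in the time horizon $T$. At a fixed horizon, multilevel Monte Carlo achieves root mean squared error $\epsilon$ at cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$. We determine how far these two savings can be combined. The models have arbitrary dimension, bounded Lipschitz coefficients and costs, and possibly degenerate noise. Their value function is assumed Lipschitz and of bounded oscillation on the reachable states, uniformly in time. To estimate the mean optimal control over a fixed initial window, the best randomized algorithm needs, in the worst case,

$$\epsilon^{-2}\exp\Big\{(1+o(1))\sqrt{8\log T\,\log(1/\epsilon)}\Big\}$$

model evaluations when $\log\log(1/\epsilon)\ll\log T\ll\log(1/\epsilon)$. For small $\eta>0$, the best exponent $a$ in a cost bound $\mathcal O(T^a\epsilon^{-2-\eta})$ is $2/\eta+\mathcal O(1)$. In particular, no algorithm for this class retains the multilevel rate with a constant polynomial in $T$. The upper bound is attained by a nested multilevel particle method. The lower bound uses degenerate noise in dimension polynomial in $1/\epsilon$, and holds already for ordinary expectations of a diffusion.

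## 1 Introduction

When a control enters a diffusion through the same channels as the noise and is penalized quadratically, the optimal control is a ratio of two path integrals [15, 17]. Its Monte Carlo approximation meets two difficulties. The variance of the importance weights typically grows exponentially with the horizon $T$, and the dynamics must be discretized.

Jasra, Heng, Xu and Bishop [13] proposed to treat the first difficulty with particle Markov chain Monte Carlo [2] and the second with multilevel Monte Carlo (MLMC) [9, 12]. They obtain a root mean squared error (RMSE) of order $\epsilon$ at cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$. Their analysis takes $T=1$, and so leaves open whether both savings can be had together.

There is a reason for doubt. MLMC needs fine and coarse trajectories with the same noise to stay close, whereas an unstable system separates them exponentially fast. Long-time analyses of MLMC therefore commonly assume contractive dynamics [11]. Fang and Giles [8] removed this assumption for nondegenerate additive noise by pulling the trajectories together and compensating with a Girsanov weight. Their construction needs noise in every direction, which is absent from underactuated systems and from the epidemic model of [13]. Resampling is a further source of decoupling, and lowers the rate of the multilevel particle filter [14].

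We settle the question for bounded Lipschitz models with arbitrary noise, under one stability assumption: the value function is Lipschitz and has bounded oscillation on the reachable states. We construct an estimator that never couples trajectories for more than one unit of time. Its cost is at most

$$CT^8\epsilon^{-2}\exp\sqrt{8\log(CT)\log(1/\epsilon)}$$

model evaluations, in every dimension. Our main result is that the exponential factor, including the constant $8$, is necessary for every randomized algorithm when $\log\log(1/\epsilon)\ll\log T\ll\log(1/\epsilon)$. The hard models have degenerate noise and large dimension. We make no lower bound claim for a fixed dimension or for uniformly elliptic models.

The estimator rests on a randomized Duhamel formula, which Alfonsi and Bally [1] used to build schemes of high weak order for smooth models. Splitting a coupled pair into many continuations appears in Giles and Haji-Ali [10], and recursive multilevel sampling appears in multilevel Picard methods [7]. Our particle variance bound is of the type proved in [5]. Lower bounds for quadrature of diffusions at a fixed horizon are given in [6]; we know of none that describes the joint dependence on $T$ and $\epsilon$. Hiding information in random directions of a large space is a standard device in optimization lower bounds; see [4].

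Section 2 specifies the control problem and the assumptions. Section 3 describes the estimator, and Section 4 states the complexity bounds. The proofs of the theorems and propositions are in the appendix.

## 2 Nonlinear stochastic optimal control

Let $T\ge2$ be an integer and $W$ a standard Brownian motion in $\mathbb R^d$. The problem is to minimize

$$\mathbb E\Big[\phi(X_T)+\int_0^T\{\ell(X_t)+\tfrac12|u_t|^2\}\,dt\Big]$$

over adapted controls $u$, where

$$dX_t=f(X_t)\,dt+g(X_t)(u_t\,dt+dW_t),\qquad X_0=x_0\in\mathbb R^n .$$

Write $Z$ for the process with $u=0$, and set $\varphi=e^{-\phi}$. The value function is $v_t=-\log\psi_t$ [3], where

$$\psi_t(x)=\mathbb E\Big[e^{-\int_t^T\ell(Z_s)ds}\varphi(Z_T)\,\Big|\,Z_t=x\Big].$$

As in [13], we fix $r\in(0,1]$, work with one component of the control, and estimate

$$\bar u=\frac{\mathbb E\big[r^{-1}W^1_r\,e^{-\int_0^T\ell(Z_s)ds}\varphi(Z_T)\big]}{\psi_0(x_0)}.\tag{1}$$

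By Girsanov's theorem, this is the first component of the optimal control, averaged over $[0,r]$ and over the optimal law.

Vectors carry the Euclidean norm and matrices the Frobenius norm. Fix $K\ge1$.

**Assumption 2.1.** The functions $f,g,\ell,\phi$ are bounded by $K$ and $K$-Lipschitz, and $\ell,\phi\ge0$.

**Assumption 2.2.** There are closed sets $\mathsf E_0=\{x_0\},\mathsf E_1,\dots,\mathsf E_T$ with two properties. Started in $\mathsf E_{t-1}$, the process $Z$ and its Euler schemes with dyadic step sizes lie almost surely in $\mathsf E_t$ after one unit of time. Moreover,

$$|v_t(x)-v_t(y)|\le K\min\{1,|x-y|\},\qquad x,y\in\mathsf E_t,\quad t=0,\dots,T.$$

The choice $\mathsf E_t=\mathbb R^n$ for $t\geq1$ always has the first property. Smaller sets allow us to ignore unreachable states. Bounded oscillation is a usual stability condition for particle methods. The Lipschitz condition concerns expected costs and does not require trajectories to stay close, as the following sufficient condition illustrates.

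**Proposition 2.1.** *Suppose that Assumption 2.1 holds and that the semigroup of $Z$ satisfies $\operatorname{Lip}(P_s\chi)\le Ks^{-K}\|\chi\|_\infty$ for $0<s\le1$. Suppose also that either $\ell=0$, or the data are periodic and $P_1\chi(x)\le KP_1\chi(y)$ for all $x,y$ and all periodic $\chi\ge0$. Then Assumption 2.2 holds on all of $\mathbb R^n$, with a constant depending only on $K$.*

For a suitable $K$, the smoothing estimate holds for $C_b^\infty$ coefficients under a uniform Hörmander condition [16], whatever the Lyapunov exponents.

## 3 Computation of optimal control

### 3.1 Time discretization

For $Z$ started at $x$, let $F(x,W)=Z_1$ and $G(x,W)=\exp\{-\int_0^1\ell(Z_s)ds\}$. Let $F^h,G^h$ be their Euler approximations with dyadic step $h$, using a left Riemann sum for the integral.

The numerator and denominator of (1) are treated together, by taking $H=r^{-1}W_r^1$ for the former and $H=1$ for the latter. Put $G_1=HG$ and $G_t=G$ for $t\ge2$, and define

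$$Q_t\chi(x)=\mathbb E[G_t(x,W)\chi(F(x,W))],\qquad Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad \Psi_t=Q_{t,T}\varphi .$$

Then $\Psi_t=\psi_t$ for $t\ge1$, and $\Psi_0(x_0)$ is the required numerator or denominator. A superscript $h$ indicates the same objects built from $F^h,G^h$.

### 3.2 Particle approach

Our building block is a bootstrap particle filter with $T$ particles. It returns a state $Y$ and a weight $V$ such that $\mathbb E[V\chi(Y)]=Q^h_{s,t}\chi(x)$.

**Algorithm 1** (step size $h$, from $(s,x)$ to time $t\ge s$).

1. Set $V=1$ and $\mu=\delta_x$.
2. For $i=s+1,\dots,t$:
   - If $i=1$, simulate one pair $(F^h,G_1^h)(x,W)$, multiply $V$ by $G_1^h$, and set $\mu=\delta_{F^h}$.
   - If $i\ge2$, draw $T$ independent states from $\mu$ and simulate $(F^h,G_i^h)$ independently from each. Multiply $V$ by the average weight, and let $\mu$ be the normalized weighted empirical measure of the endpoints.
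3. Draw $Y\sim\mu$ and return $(Y,V)$.

By Lemmas A.1 and A.2, averaging $V\varphi(Y)$ at a single step size gives RMSE $\epsilon$ at cost $\mathcal O(T^4\epsilon^{-4})$.

### 3.3 Nested multilevel approach

For step sizes $h<h'$, Duhamel's formula reads

$$\Psi^h_s=\Psi^{h'}_s+\sum_{t=s+1}^TQ^h_{s,t-1}\,(Q^h_t-Q^{h'}_t)\,\Psi^{h'}_t.\tag{2}$$

Each summand uses the fine model before time $t-1$, both models for one unit of time, and the coarse model afterwards. The two coupled endpoints are close, so their coarse values are close. We estimate those values by independent recursive calls.

Let $A\geq1$ be a large constant, let $\Theta$ be the least power of two with $\Theta\ge AT^2$, and set

$$h_l=\Theta^{-1-l(l+1)/2},\qquad N_l=\Theta^l/4.$$

Thus $h_{-1}=h_0$ and $h_{l-1}/h_l=\Theta^l$.

**Algorithm 2** (estimator $U_l(s,x)$ of $\Psi_s^{h_l}(x)$).

1. If $s=T$, return $\varphi(x)$. Otherwise, if $l=0$, run Algorithm 1 with step $h_0$ from $(s,x)$ to $T$ and return $V\varphi(Y)$.
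2. Draw $t$ uniformly from $\{s+1,\dots,T\}$. Run Algorithm 1 with step $h_l$ from $(s,x)$ to $t-1$, obtaining $(Y,V)$.
3. With one fresh Brownian path, compute $(F^+,G^+)=(F^{h_l},G_t^{h_l})(Y,W)$ and $(F^-,G^-)=(F^{h_{l-1}},G_t^{h_{l-1}})(Y,W)$.
4. Return
$$\bar U(s,x)+(T-s)V\big\{G^+\bar U(t,F^+)-G^-\bar U(t,F^-)\big\},$$
where each $\bar U$ is an average of $N_l$ fresh independent calls of $U_{l-1}$.

Given $\epsilon\in(0,1)$, let $L$ be the least positive integer with $\Theta^{-L(L+1)/2}\le\epsilon^2$. Let $N_*=\lceil A'T^4h_{L-1}\epsilon^{-2}\rceil$, where $A'$ is another large constant. Average $N_*$ independent copies of $U_L(0,x_0)$ for each of the two choices of $H$, and call the results $\hat{\mathcal N}$ and $\hat{\mathcal D}$.

The estimator $\hat u$ is the projection of $\hat{\mathcal N}/\hat{\mathcal D}$ onto $[-u_0,u_0]$, where $u_0=e^{2K}r^{-1/2}$. We set $\hat u=0$ if $\hat{\mathcal D}=0$.

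## 4 Theoretical results

An *evaluation* at $x\in\mathbb R^n$ returns $(f,g,\ell,\phi)(x)$. An algorithm knows $n,d,x_0,T,K,r,\epsilon$. It may use randomness and choose its evaluation points adaptively, anywhere in $\mathbb R^n$.

Consider all models satisfying Assumptions 2.1 and 2.2, in all dimensions. Let $\operatorname{Cost}(T,\epsilon)$ be the infimum of the worst-case expected number of evaluations, over algorithms that estimate $\bar u$ with RMSE at most $\epsilon$ on every such model.

**Theorem 4.1.** *There are constants $A,A',C$, depending only on $K$ and $r$, with the following property. Under Assumptions 2.1 and 2.2, for all $T\ge2$ and $\epsilon\in(0,1)$, the estimator $\hat u$ has RMSE at most $\epsilon$ and uses at most*

$$C\,T^8\,\epsilon^{-2}\exp\sqrt{8\log(CT)\log(1/\epsilon)}$$

*evaluations. Moreover, $\hat{\mathcal D}$ estimates $\psi_0(x_0)$ with relative RMSE at most $\epsilon$.*

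**Theorem 4.2.** *There are an absolute constant $K_0$ and $\epsilon_0=\epsilon_0(r)>0$ such that, if $K\ge K_0$, $\epsilon\le\epsilon_0$ and $\log^5(1/\epsilon)\le T\le\epsilon^{-1/10}$, then*

$$\operatorname{Cost}(T,\epsilon)\ge T^{-30}\,\epsilon^{-2}\exp\sqrt{8\log\Big(\frac{T}{60\log^2(1/\epsilon)}\Big)\log(1/\epsilon)}.$$

*The bound already holds on the models with $\ell=0$, $d=4$ and $n\le\epsilon^{-12}$. On these models it also holds for estimating $\mathbb E[\varphi(Z_T)]$.*

Together, the theorems give the trade-off between horizon and accuracy.

**Corollary 4.1.** *Fix $K\ge K_0$ and $r\in(0,1]$.*

1. *If $\epsilon\to0$ with $\log\log(1/\epsilon)=o(\log T)$ and $\log T=o(\log(1/\epsilon))$, then*
$$\operatorname{Cost}(T,\epsilon)=\epsilon^{-2}\exp\Big\{(1+o(1))\sqrt{8\log T\log(1/\epsilon)}\Big\}.$$
2. *For $0<\eta\le1/3$, let $a(\eta)$ be the infimum of all $a$ such that $\operatorname{Cost}(T,\epsilon)=\mathcal O(T^a\epsilon^{-2-\eta})$ uniformly in $T$ and $\epsilon$. Then*
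$$2/\eta-30\le a(\eta)\le2/\eta+8.$$
3. *There are no $a,b$ such that $\operatorname{Cost}(T,\epsilon)=\mathcal O(T^a\epsilon^{-2}\log^b(2/\epsilon))$ uniformly in $T$ and $\epsilon$.*

*Proof.* Part 1 follows by taking logarithms in the two theorems. The upper bound in part 2 follows from $\sqrt{8xy}\le2x/\eta+\eta y$. For the lower bound, take $\epsilon=T^{-2/\eta^2}$ and let $T\to\infty$. Theorem 4.2 gives $\operatorname{Cost}(T,\epsilon)\ge\epsilon^{-2}T^{4/\eta-30-o(1)}$, while $\epsilon^{-\eta}=T^{2/\eta}$. Part 3 follows because $a(\eta)\to\infty$ as $\eta\to0$. ∎

## Appendix A. Technical results

The constant $C$ may change from line to line. It depends only on $K$ and $r$ in A.1, A.2 and A.7, and is absolute in A.3–A.6.

### A.1 Proof of Theorem 4.1

We first normalize. Let $m_t=\sup_{\mathsf E_t}\psi_t$. Multiply $G_t$ and all $G_t^h$ by $m_t/m_{t-1}$, and divide $\varphi$ by $m_T$. This divides $\psi_t$, $\Psi_t$, $\Psi^h_t$ and $U_l(t,\cdot)$ by $m_t$. It changes neither the resampling probabilities nor $\hat u$, so the algorithm need not know the $m_t$.

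Since $m_{t-1}\ge e^{-2K}m_t$, we may therefore assume that

$$e^{-K}\le\psi_t\le1,\qquad \operatorname{Lip}(\psi_t)\le K\quad\text{on }\mathsf E_t,\qquad\psi_0(x_0)=1.\tag{3}$$

The weights are then bounded by $e^{2K}$ for $t\ge2$, and in modulus by $e^{2K}|H|$ for $t=1$. Supremum norms at time $t$ are taken over $\mathsf E_t$. The next result is proved in A.2.

**Proposition A.1.** *If $A$ is large enough, then for all $l\ge0$, $0\le s\le T$ and $x\in\mathsf E_s$,*

$$|\mathbb E U_l(s,x)-\Psi_s(x)|\le CTh_l^{1/2},\qquad\operatorname{Var}U_l(s,x)\le CAT^4h_{l-1},$$

*with $C$ independent of $A$. One call of $U_l$ uses at most $8T^2/h_l$ evaluations.*

*Proof of Theorem 4.1.* Since $h_L\le\epsilon^2/\Theta$, both $\hat{\mathcal N}$ and $\hat{\mathcal D}$ have mean squared error at most $C\epsilon^2(1/A+A/A')$. Their targets are $\bar u$ and $1$, and $|\bar u|\le u_0$. Distinguishing whether or not $|\hat{\mathcal D}-1|\le1/2$ gives

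$$|\hat u-\bar u|\le2|\hat{\mathcal N}-\bar u|+4u_0|\hat{\mathcal D}-1|.$$

Both error claims follow on choosing first $A$ and then $A'$ large.

Minimality of $L$ gives $h_{L-1}>\epsilon^2/\Theta$, so rounding up in $N_*$ costs only a constant factor. The number of evaluations is at most

$$CT^6\epsilon^{-2}h_{L-1}/h_L=CT^6\epsilon^{-2}\Theta^L.$$

Minimality also gives $(L-1)^2\log\Theta\le4\log(1/\epsilon)$. Hence $\Theta^L\le\Theta\exp\sqrt{4\log\Theta\log(1/\epsilon)}$, and $\Theta\le2AT^2$ completes the proof. ∎

### A.2 Proofs for Proposition A.1

**Lemma A.1.** *For $h\le T^{-2}$, $1\le t\le T$ and $x\in\mathsf E_{t-1}$,*

$$\big\|G_t^h\psi_t(F^h)-G_t\psi_t(F)\big\|_{L^2}\le Ch^{1/2}.\tag{4}$$

*Moreover, for $0\le s\le t\le T$, we have $\|Q^h_{s,t}\chi\|_\infty\le C\|\chi\|_\infty$ and $\|\Psi^h_s-\Psi_s\|_\infty\le CTh^{1/2}$.*

*Proof.* The usual Burkholder–Davis–Gundy and Gronwall argument on $[0,1]$ gives $\|F^h-F\|_{L^4}+\|G^h-G\|_{L^4}\le Ch^{1/2}$. With our norms, its constant is independent of $n$ and $d$. Together with (3) and $\|H\|_{L^4}\le C$, this proves (4).

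For $t\ge2$, (3) and (4) give $Q_t^h\psi_t\le(1+C/T)\psi_{t-1}$. Hence, for $s\ge1$,

$$Q^h_{s,t}1\le e^KQ^h_{s,t}\psi_t\le e^K(1+C/T)^T\le C.$$

The operator bound extends to $s=0$ because $\mathbb E|G_1^h|\le C$. Finally, apply it and (4) to

$$\Psi_s^h-\Psi_s=\sum_{t>s}Q^h_{s,t-1}(Q_t^h-Q_t)\psi_t.\qquad∎$$

**Lemma A.2.** *For $h\le T^{-2}$ and $x\in\mathsf E_s$, Algorithm 1 satisfies $\mathbb E[V\chi(Y)]=Q^h_{s,t}\chi(x)$ for bounded measurable $\chi$, and $\mathbb EV^2\le C$.*

*Proof.* Let $s\ge1$, and write $V_i,\mu_i$ for the values after step $i$. Then $V_i\mu_i(\chi)$ equals $V_{i-1}$ times an average of $T$ conditionally independent variables. Each has conditional mean $\mu_{i-1}(Q_i^h\chi)$ and is bounded by $C\|\chi\|_\infty$.

Thus $V_i\mu_i(Q^h_{i,t}\chi)$ is a martingale in $i$, which gives the identity. Taking $\chi=1$ and using Lemma A.1,

$$\mathbb EV_t^2\le C+\frac CT\sum_{i=s}^{t-1}\mathbb EV_i^2.$$

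The discrete Gronwall inequality gives $\mathbb EV_t^2\le C$. For $s=0$, condition on the first step and use $\mathbb E|G_1^h|^2\le C$. ∎

*Proof of Proposition A.1.* By induction, (2) and Lemma A.2 give $\mathbb EU_l(s,x)=\Psi_s^{h_l}(x)$. The bias bound follows from Lemma A.1.

Let $\sigma_l^2=\sup_{s,x}\operatorname{Var}U_l(s,x)$, so that $\sigma_0^2\le C$. For $l\ge1$, condition on Steps 2 and 3 of Algorithm 2. The expected conditional variance is at most $CT^2\sigma_{l-1}^2/N_l$. The conditional mean is a constant plus

$$(T-s)V\big\{G^+\Psi_t^{h_{l-1}}(F^+)-G^-\Psi_t^{h_{l-1}}(F^-)\big\}.$$

Replace $\Psi_t^{h_{l-1}}$ by $\psi_t$, at an error $CTh_{l-1}^{1/2}$, and use (4) twice. This shows that the expression in braces has second moment at most $CT^2h_{l-1}$ given $(t,Y,V)$. Therefore

$$\sigma_l^2\le CT^2\sigma_{l-1}^2/N_l+CT^4h_{l-1}.$$

Since $h_{l-2}=\Theta^{l-1}h_{l-1}$,

$$\frac{\sigma_l^2}{h_{l-1}}\le\frac{4C}{A}\,\frac{\sigma_{l-1}^2}{h_{l-2}}+CT^4 .$$

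Take $A\ge8C$. As $\sigma_0^2/h_{-1}\le CAT^2$, the variance bound follows.

The maximal cost $c_l$ satisfies $c_0\le2T^2/h_0$ and $c_l\le3N_lc_{l-1}+2T^2/h_l$. Hence $c_lh_l\le\frac34c_{l-1}h_{l-1}+2T^2$, which gives $c_lh_l\le8T^2$. ∎

### A.3 Proof of Theorem 4.2

In A.3–A.6 we use the parameters

$$k=\lceil2\log_2(1/\epsilon)\rceil,\qquad\tau=\lfloor T/(6k^2)\rfloor,\qquad\vartheta=\tau^9\epsilon,$$

$$s_m=\tau^{-m(m+1)/2},\qquad M_m=\tau^4/s_m.$$

Here $L$ is the largest integer with $s_L\ge\vartheta$. Also set

$$J=L\tau,\qquad D=J(k+1)+k,\qquad N=\lfloor\vartheta^{-2}\tau^{2L}/100\rfloor.$$

For $\epsilon_0$ small, $\tau$ exceeds any prescribed constant, and the hypotheses give

$$\tau\ge3k^2,\qquad1\le L\le k,\qquad J+2\le D\le\tau^2,\qquad\tau^L\le M_L\le1/\epsilon.$$

In A.4 we construct a random model with $\ell=0$, $d=4$ and $n\le\epsilon^{-12}$. It depends on a uniform variable $\theta\in\{-\vartheta,\vartheta\}$ and has the following two properties.

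**Proposition A.2.** *With probability at least $0.99$, the model satisfies Assumptions 2.1 and 2.2 with an absolute constant $K_0$, and both $\bar u$ and $\psi_0(x_0)-\frac12$ have the sign of $\theta$ and modulus at least $10\epsilon$.*

**Proposition A.3.** *An algorithm using at most $N$ evaluations of $(f,g,\varphi)$ finds the sign of $\theta$ with probability at most $0.6$.*

*Proof of Theorem 4.2.* Suppose that, on the stated class, an algorithm has RMSE at most $\epsilon$ for either target and expected cost at most $N/100$. Run it on the random model. Stop it if it exceeds $N$ evaluations or meets a value $\varphi\le0$. By Proposition A.2 and the Markov and Chebyshev inequalities, its output determines the sign of $\theta$ with probability at least $0.97$. This contradicts Proposition A.3.

The cost is therefore at least $N/100\ge\epsilon^{-2}\tau^{2L-18}/20000$. Put $\lambda=\log(1/\epsilon)/\log\tau\geq10$. Maximality of $L$ gives $(L+1)(L+2)>2\lambda-18$, so $L\ge\sqrt{2\lambda}-6$. Thus

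$$\tau^{2L-18}\ge\tau^{-30}\exp\sqrt{8\log\tau\log(1/\epsilon)}.$$

The theorem follows from $T/(60\log^2(1/\epsilon))\le\tau\le T/6$. ∎

### A.4 The hard model

The diffusion selects a path in a tree. At each node it writes a key in hidden coordinates, and an unstable drift then magnifies the key. Up to powers of $\tau$, a key of level $m$ has initial size $s_m$ and takes $s_m^{-2}$ evaluations to reproduce. The terminal function depends on the path and on which keys are present. The signal $\theta$ is spread over $\tau$ rounds at each level. We will show that, on the leaves an algorithm can afford to reach, all but a fraction $\tau^{-L}$ of the signal can be absorbed into the noise at the internal nodes.

**The tree.** A *leaf* is a string of $D$ bits,

$$\omega=(w_1,b_1,\dots,w_J,b_J,w_{J+1}),$$

with *seeds* $w_j\in\{0,1\}^k$ and *test bits* $b_j\in\{0,1\}$. Its *node* in round $j\le J$ is the prefix $\nu_j(\omega)$ ending with $w_j$.

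Round $j$ and its nodes have *level* $m(j)=L-\lfloor(j-1)/\tau\rfloor$. The levels thus occur in the order $L,\dots,1$, each for $\tau$ rounds. Let $\tau R_m(\omega)$ be the number of initial consecutive ones among the test bits of level $m$. Put $B_m=R_1\cdots R_m$ and $B_0=1$.

Attach standard Gaussians $\xi$ to all nodes and leaves, independently of each other and of $\theta$, and define

$$\Phi(\omega)=\theta B_L(\omega)+\sum_{j=1}^Js_{m(j)-1}B_{m(j)-1}(\omega)\,\xi_{\nu_j(\omega)}+\xi_\omega.\tag{5}$$

**The state.** Let $n_*=400JM_L^4N$. When discussing round $j$, write $M=M_{m(j)}$ and call $\iota\in\{1,\dots,M\}^3$ a *cell*. The state $x$ consists of:

- a clock $\mathsf t$;
- scalars $a_0,\dots,a_D$;
- for each round, a vector $y_j\in\mathbb R^3$ and a vector $z_j$ with $n_*$ coordinates for each cell.

Since $N\le\epsilon^{-4}$, $M_L\le\epsilon^{-1}$ and $J\le\epsilon^{-1/5}$, the dimension is at most $\epsilon^{-12}$. We take $x_0=0$.

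**The keys.** For every node $\nu$ and cell $\iota$, choose $\pi_\nu(\iota)$ uniformly in $\{1,\dots,n_*\}$, independently of everything else. Let $\Pi$ be the projection onto the centred ball of radius $2$, and $\operatorname{clip}$ the projection onto $[0,1]$. Define

$$\operatorname{cap}(a)=\min\{(|a|-M^{-2})_+,\ \tau^2/M\},$$

$$S_\nu(z)=\Big(\sum_\iota\operatorname{cap}\big((\Pi z)_{\iota,\pi_\nu(\iota)}\big)^2\Big)^{1/2},\qquad p_\nu(z)=\operatorname{clip}(4S_\nu(z)-1).$$

The function $p_\nu$ measures the presence of the key of $\nu$, and is $4$-Lipschitz. Keys are written using

$$\beta_\iota(y)=\prod_{q=1}^3\cos\Big(\frac\pi2\min\{1,\operatorname{dist}(My_q,\iota_q+M\mathbb Z)\}\Big).$$

We have $\sum_\iota\beta_\iota^2=1$, and at most eight $\beta_\iota$ are nonzero at any point. The vector $\beta=(\beta_\iota)$ is $CM$-Lipschitz.

**Reading a bit.** Let $\delta=\tau^{-2}$, and let $\mathsf N$ be the standard normal distribution function. For $p\in[0,1]$ and $a\in\mathbb R$, put

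$$\varsigma=\frac{3\delta+(1-6\delta)p-\mathsf N(a)}{\delta},\qquad\mu(p)=\tfrac32\delta+(1-6\delta)p,$$

and define four functions of $(p,a)$:

$$\gamma_1=\operatorname{clip}(\varsigma),\qquad\rho_1=\frac p{\mu(p)}\operatorname{clip}(\varsigma-1),$$

$$\gamma_0=\operatorname{clip}(-\varsigma),\qquad\rho_0=\frac{1-p}{\mu(1-p)}\operatorname{clip}(-\varsigma-1).$$

They are $C\tau^2$-Lipschitz, and $0\le\rho_b\le(1-6\delta)^{-1}$. Also $\gamma_0\gamma_1=0$, $\rho_1(0,\cdot)=0$, and $\gamma_b=1$ wherever $\rho_b>0$. If $a$ is standard Gaussian, then $\mathsf N(a)$ is uniform, and direct integration gives

$$\mathbb E\rho_1(p,a)=p,\qquad\mathbb E\rho_0(p,a)=1-p.\tag{6}$$

For a prefix $\sigma$ of a leaf, set

$$\Gamma_\sigma(x)=\prod_{i\le|\sigma|}\gamma_{\sigma_i}(p_i,a_i),\qquad\Lambda_\sigma(x)=\prod_{i\le|\sigma|}\rho_{\sigma_i}(p_i,a_i).$$

Here $p_i=1/2$ for a seed bit, and $p_i=p_\nu(z_j)$ for the test bit that follows the node $\nu$ of round $j$.

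As $D\le\tau^2$, these products are bounded by $C$ and are $C\tau^4$-Lipschitz. At each $x$, at most one string of each length has $\Gamma_\sigma(x)>0$. Moreover, $\Lambda_\sigma(x)>0$ implies $\Gamma_\sigma(x)=1$.

**The dynamics.** The clock satisfies $d\mathsf t=dt$. Let $\alpha=\sqrt2|\sin\pi\mathsf t|$. On each of the clock intervals $[0,1],[1,2],\dots$, one instruction is executed and all other coordinates stay fixed. There are three types of instruction.

- *Draw $i$:* $da_i=\alpha\,dW^1$.
- *Write $j$:* $dy_j=\alpha\,d(W^2,W^3,W^4)$ and
$$dz_j=\frac\alpha M\sum_{\nu\text{ in round }j}\Gamma_\nu(x)\sum_\iota\beta_\iota(y_j)\,e_{\iota,\pi_\nu(\iota)}\,dW^1,$$
where the $e_{\iota,q}$ are the coordinate vectors of $z_j$.
- *Amplify $j$:* $dz_j=k^{-1}(\log M)\,\alpha^2\,\Pi(z_j)\,dt$.

First draw $a_0$. In each round, draw the $k$ coordinates of the seed, write once, amplify $k$ times, and draw the coordinate of the test bit. Finally draw the last seed. This takes $1+J(2k+2)+k\le T$ units of time. Outside these clock intervals only the clock moves.

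The terminal function is

$$\varphi(x)=\frac12+\tau^{-8}(1+\sin a_0)\sum_\omega\Lambda_\omega(x)\Phi(\omega).$$

### A.5 Proof of Proposition A.2

We first show that a written key is recognized with high probability.

**Lemma A.3.** *Let $Y$ and $Y'$ be independent standard Brownian motions in $\mathbb R^3$ and $\mathbb R$, and let $\zeta_\iota=\int_0^1\beta_\iota(Y_s)\,dY'_s$. For a node $\nu$ of level $m$ and any fixed $\pi_\nu$, the number*

$$q_m=\mathbb E\,p_\nu\Big(\sum_\iota\zeta_\iota e_{\iota,\pi_\nu(\iota)}\Big)$$

*depends neither on $\nu$ nor on $\pi_\nu$, and $q_m\ge1-C\tau^{-4}$.*

*Proof.* The first claim follows from the definition of $p_\nu$. Given $Y$, the vector $\zeta$ is centred Gaussian with covariance $\Sigma=\int_0^1\beta(Y_s)\beta(Y_s)^\top ds$. We have $\operatorname{tr}\Sigma=1$ and

$$\operatorname{tr}\Sigma^2=\int_0^1\!\!\int_0^1\langle\beta(Y_s),\beta(Y_{s'})\rangle^2\,ds\,ds'.$$

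The integrand is at most one. It vanishes unless every coordinate of $Y_s-Y_{s'}$ is within $2/M$ of an integer, an event of probability at most $\min\{1,CM^{-3}|s-s'|^{-3/2}\}$. Hence $\mathbb E\operatorname{tr}\Sigma^2\le CM^{-2}$, and

$$\mathbb E(|\zeta|^2-1)^2=2\mathbb E\operatorname{tr}\Sigma^2\le CM^{-2},\qquad\mathbb E\sum_\iota\zeta_\iota^4\le3\mathbb E\operatorname{tr}\Sigma^2\le CM^{-2}.$$

With probability at least $1-C\tau^{-4}$ we therefore have both $3/4\le|\zeta|\le2$ and $M^2\tau^{-4}\sum_\iota\zeta_\iota^4\le1/64$.

Now $|a|-\operatorname{cap}(a)\le M^{-2}+|a|\mathbb 1\{|a|>\tau^2/M\}$, and there are $M^3$ cells. On the event above, the triangle inequality gives $S_\nu\ge3/4-M^{-1/2}-1/8\ge1/2$, so $p_\nu=1$. ∎

*Proof of Proposition A.2.* Partition the nodes and leaves into groups of $2^k$ that differ only in their last seed. Let $\mathcal G$ be the event that every $|\xi|$ is at most $\tau^2$ and every group average has modulus at most $\tau^2\epsilon$. Since $2^{-k/2}\le\epsilon$,

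$$\mathbb P(\mathcal G^c)\le2^{D+3}e^{-\tau^4/2}\le0.01.$$

Fix a model in $\mathcal G$. Then $|\Phi|\le\tau^4$.

**The coefficients.** We repeatedly use an elementary fact. If a family of functions has a common Lipschitz constant, and at most one of them is nonzero at each point, then their sum has at most twice that constant.

For each $\nu$, the field $M^{-1}\Gamma_\nu\sum_\iota\beta_\iota e_{\iota,\pi_\nu(\iota)}$ is bounded by one and has Lipschitz constant $C(\tau^4/M+1)\le C$. Also $\log M\le k$, and $\alpha$ vanishes at the integers. Thus $f$ and $g$ are bounded and Lipschitz with absolute constants. Likewise, $|\varphi-1/2|\le C\tau^{-4}$ and $\operatorname{Lip}(\varphi)\le C$. Assumption 2.1 follows with $\phi=-\log\varphi$.

**Conditional means.** Give the leaves the product law under which seed bits are fair and $b_j=1$ with probability $q_{m(j)}$. Let $\bar\Phi(\sigma)$ be the conditional mean of $\Phi$ given the prefix $\sigma$.

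Suppose that $\sigma$ is empty or ends in a test bit. The terms of (5) whose node or leaf lies beyond $\sigma$ contribute at most $(J+1)\tau^2\epsilon\le\tau^4\epsilon$ in modulus to $\bar\Phi(\sigma)$. To see this, average each term over the last seed of its node or leaf, and recall that the $B_m$ depend only on test bits.

Let $\nu$ be a node of round $j$ and level $m$, and consider a round $i\le j$ in (5). If $m(i)=m$, its term does not depend on $b_j$. If $m(i)>m$, its term has modulus at most $\tau^2s_m$. Since $\epsilon\le\vartheta\le s_m$, we obtain

$$|\bar\Phi(\nu1)-\bar\Phi(\nu0)|\le C\tau^4s_m.\tag{7}$$

**The value function.** Let $\mathsf E_t$ be the affine subspace on which $\mathsf t=t$ and each $a_i$, $y_j$, $z_j$ not moved by the first $t$ instructions is zero. These sets have the invariance required in Assumption 2.2.

For $t\ge1$ and $x\in\mathsf E_t$, we claim that $\psi_t(x)=\frac12+\tau^{-8}(1+\sin a_0)\Xi_t(x)$, with $\Xi_t$ as follows. From the end of *Write $j$* until the start of the next draw,

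$$\Xi_t(x)=\sum_{\nu\text{ in round }j}\Lambda_\nu(x)\Big\{\bar\Phi(\nu0)+p_\nu(\lambda_tz_j)\big(\bar\Phi(\nu1)-\bar\Phi(\nu0)\big)\Big\},\tag{8}$$

where $\lambda_t=M^{i/k}$ if $i$ amplifications remain. At all other integer times,

$$\Xi_t(x)=\sum_{|\sigma|=i}\Lambda_\sigma(x)\bar\Phi(\sigma),\tag{9}$$

where $i$ is the number of bits already drawn.

Formula (9) holds at $T$, and we proceed backwards one instruction at a time.

- A draw produces a fresh standard Gaussian, so (6) applies.
- The amplifying flow is radial, and is linear inside the ball of radius $2$. After $i$ amplifications from $z$, its projection is $\Pi(M^{i/k}z)$.
- For *Write $j$*, suppose $\Lambda_\nu(x)>0$. Throughout the instruction, $\Lambda_\nu$ is constant, $\Gamma_\nu=1$, and $\Gamma_{\nu'}=0$ for the other nodes of the round. Both $y_j$ and $z_j$ start at zero. After the time change $\int\alpha^2$, the final value of $Mz_j$ has the law in Lemma A.3. Averaging (8) therefore gives (9).

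This proves the claim. Both formulas are bounded by $C\tau^4$ and are $C\tau^8$-Lipschitz. For (8), this uses (7) and $\lambda_ts_m\le Ms_m=\tau^4$. Hence $1/4\le\psi_t\le3/4$ and $\operatorname{Lip}(\psi_t)\le C$ on $\mathsf E_t$, which proves Assumption 2.2.

**The target.** Under the product law, all test bits equal one with probability at least $1-CJ\tau^{-4}\ge3/4$, and in that case $B_L=1$. The noise contributes at most $\tau^4\epsilon=\tau^{-5}\vartheta$ to $\bar\Phi(\emptyset)$. Thus $\bar\Phi(\emptyset)$ has the sign of $\theta$ and modulus at least $\vartheta/2$.

Averaging over the first draw, with Gaussian integration by parts, gives

$$\psi_0(x_0)=\frac12+\tau^{-8}\bar\Phi(\emptyset),\qquad\bar u=\frac{\tau^{-8}\bar\Phi(\emptyset)}{\psi_0(x_0)}\cdot\frac{e^{-1/2}}r\int_0^r\sqrt2\sin(\pi s)\,ds.$$

Since $\tau^{-8}\vartheta=\tau\epsilon$, the conclusion follows for $\epsilon_0(r)$ small. ∎

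### A.6 Proof of Proposition A.3

**Step 1: keys cannot be guessed.** We replace the true answers by those of a simulator, which keeps a list of *disclosed* pairs $(\nu,\iota)$, initially empty.

At a query $x$, the simulator restricts the sum in each $S_\nu$ to previously disclosed cells, and computes the resulting $\tilde p_\nu,\tilde\Gamma_\sigma,\tilde\Lambda_\sigma$. If the clock is in *Write $j$* and a node $\nu$ of round $j$ has $\tilde\Gamma_\nu(x)>0$, it discloses the at most eight pairs $(\nu,\iota)$ with $\beta_\iota(y_j)\ne0$. It then returns $f,g,\varphi$ computed with $\tilde\Gamma$ and $\tilde\Lambda$.

These answers use only disclosed values of $\pi$. Given $\theta$, $\xi$, the algorithm's randomness and the disclosed values, the remaining values of $\pi$ are therefore independent and uniform.

At a query, at most $J$ nodes have $\tilde\Gamma_\nu(x)>0$. Call the query *lucky* if one of them has a previously undisclosed cell with $|(\Pi z_j)_{\iota,\pi_\nu(\iota)}|>M^{-2}$. A vector of norm at most $2$ has at most $4M^4$ coordinates of this size. The probability of any lucky query is thus at most $4NJM_L^4/n_*=0.01$.

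At a query that is not lucky, induction on $|\sigma|$ gives $\tilde\Gamma_\sigma=\Gamma_\sigma$ and $\tilde\Lambda_\sigma=\Lambda_\sigma$ for all $\sigma$. The true and simulated runs therefore agree with probability at least $0.99$. From now on we consider the simulated run.

Call a node of level $m$ *open* if more than $M_m^2/(16\tau^4)$ of its cells have been disclosed by the end of the run. At most $8N$ pairs are disclosed, so

$$\#\{\text{open nodes of level }m\}\le128N\tau^{-4}s_m^2.\tag{10}$$

If $\nu$ is not open, its restricted sum satisfies $\tilde S_\nu\le1/4$ throughout, and so $\tilde p_\nu=0$.

Each answer involves $\Phi$ at no more than one leaf, namely the leaf with $\tilde\Lambda_\omega(x)>0$. Let $\mathcal Q$ be the set of these leaves. Then $|\mathcal Q|\le N$. Since $\rho_1(0,\cdot)=0$,

$$\omega\in\mathcal Q\text{ and }b_j(\omega)=1\quad\Longrightarrow\quad\nu_j(\omega)\text{ is open}.\tag{11}$$

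**Step 2: a small shift of the noise reproduces the signal.** Write (5), restricted to $\mathcal Q$, as

$$\Phi|_{\mathcal Q}=\theta\,\mathsf b+\mathsf X\xi,\qquad\mathsf b=B_L|_{\mathcal Q}.$$

Each leaf has its own noise variable, so $\mathsf X\mathsf X^\top\succeq I$. We claim that, on every run,

$$\mathcal I(\mathcal Q):=\mathsf b^\top(\mathsf X\mathsf X^\top)^{-1}\mathsf b\le2N\tau^{-2L}.\tag{12}$$

The matrix $\mathsf X^\top(\mathsf X\mathsf X^\top)^{-1}\mathsf X$ is an orthogonal projection. It therefore suffices to find $\kappa$ with $\mathsf X\kappa=\mathsf b$ and $|\kappa|^2\le2N\tau^{-2L}$.

For $\omega\in\mathcal Q$, put

$$I_j=\mathbb 1\{\nu_j(\omega)\text{ is open}\}\prod_{i<j,\ m(i)=m(j)}b_i .$$

Let $O_m=1$ if level $m$ has a zero test bit and its first zero follows an open node. Otherwise let $O_m=0$. By (11),

$$\sum_{j:\,m(j)=m}I_j=\tau R_m+O_m.$$

Define $\Delta_m=\prod_{m'=m+1}^L(-O_{m'}/\tau)$. Multiplying the last identity by $\Delta_mB_{m-1}/\tau$ gives

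$$\Delta_mB_m-\Delta_{m-1}B_{m-1}=\frac{\Delta_m}\tau\sum_{j:\,m(j)=m}I_jB_{m-1}.$$

Summing over $m$, we find that on $\mathcal Q$,

$$B_L=\sum_{j=1}^J\frac{\Delta_{m(j)}I_j}{\tau}\,B_{m(j)-1}+\Delta_0.\tag{13}$$

Higher levels occur earlier. Hence, once the set of open nodes is fixed, $\Delta_{m(j)}I_j$ depends on $\omega$ only through $\nu_j(\omega)$. For $\omega\in\mathcal Q$ we may thus define

$$\kappa_{\nu_j(\omega)}=\frac{\Delta_{m(j)}I_j}{\tau s_{m(j)-1}},\qquad\kappa_\omega=\Delta_0,$$

and set all other entries to zero. By (13), $\mathsf X\kappa=\mathsf b$.

Among nodes, only open ones have nonzero entries. Using (10), $|\Delta_m|\le\tau^{m-L}$ and $s_m/s_{m-1}=\tau^{-m}$,

$$|\kappa|^2\le N\tau^{-2L}+\sum_{m=1}^L128N\tau^{-4}\,\tau^{-2m}\,\tau^{-2(L-m+1)}=N\tau^{-2L}(1+128L\tau^{-6}).$$

This proves (12).

**Step 3: testing.** Condition on $\pi$ and on the algorithm's randomness. The run is then determined by the values of $\Phi$ at a sequence of distinct leaves, each chosen as a function of the preceding values.

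Under either sign of $\theta$, the next value is conditionally Gaussian, with the same variance. The two conditional means differ by $2\vartheta$ times the residual obtained by applying the Gaussian linear predictor to $B_L$. By the Cholesky factorization of $\mathsf X\mathsf X^\top$, the squared standardized residuals along a run sum to $\mathcal I(\mathcal Q)$.

By the chain rule and (12), the Kullback–Leibler divergence between the two laws of the run is

$$\tfrac12(2\vartheta)^2\,\mathbb E[\mathcal I(\mathcal Q)\mid\theta=\vartheta]\le4\vartheta^2N\tau^{-2L}\le0.04.$$

Pinsker's inequality bounds their total variation distance by $0.15$. The simulated run therefore finds the sign with probability at most $0.575$, and the true run with probability at most $0.585$. ∎

### A.7 Proof of Proposition 2.1

Let $Q\chi(x)=\mathbb E[G(x,W)\chi(F(x,W))]$, without normalization, so that $\psi_{t-1}=Q\psi_t$. On nonnegative functions, $e^{-K}P_1\le Q\le P_1$. In the periodic case this gives $\sup\psi_t\le C\inf\psi_t$ for all $t$. When $\ell=0$, the same bound follows from $e^{-K}\le\psi_t\le1$.

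Expanding the exponential in $G$ gives

$$Q\chi=\sum_{j\ge0}(-1)^j\int_{s_0+\dots+s_j=1}P_{s_0}\,\ell\,P_{s_1}\cdots\ell\,P_{s_j}\chi,$$

where the simplex has volume $1/j!$. Some $s_i$ is at least $1/(j+1)$, and we apply the smoothing estimate to that factor.

By Assumption 2.1, each of the other factors is bounded by $C$, both in the supremum norm and in the norm $\|\cdot\|_\infty+\operatorname{Lip}(\cdot)$. Hence

$$\operatorname{Lip}(Q\chi)\le\sum_{j\ge0}\frac{C^{j+1}(j+1)^K}{j!}\|\chi\|_\infty\le C\|\chi\|_\infty .$$

It follows that $\operatorname{Lip}(\psi_{t-1})\le C\sup\psi_t\le C\inf\psi_{t-1}$, so $v_{t-1}$ is $C$-Lipschitz. The terminal value $v_T=\phi$ is covered by Assumption 2.1. ∎

## References

[1] A. Alfonsi and V. Bally. A generic construction for high order approximation schemes of semigroups using random grids. arXiv:1905.08548.

[2] C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72 (2010).

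[3] M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26 (1998).

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).

[5] F. Cérou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47 (2011).

[6] J. Creutzig, S. Dereich, T. Müller-Gronbach and K. Ritter. Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.* 9 (2009).

[7] W. E, M. Hutzenthaler, A. Jentzen and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. arXiv:1607.03295.

[8] W. Fang and M. B. Giles. Multilevel Monte Carlo method for ergodic SDEs without contractivity. arXiv:1803.05932.

[9] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56 (2008).

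[10] M. B. Giles and A.-L. Haji-Ali. Multilevel path branching for digital options. arXiv:2209.03017.

[11] M. B. Giles, M. B. Majka, L. Szpruch, S. Vollmer and K. Zygalakis. Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. arXiv:1605.01384.

[12] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Springer (2001).

[13] A. Jasra, J. Heng, Y. Xu and A. N. Bishop. A multilevel approach for stochastic nonlinear optimal control. arXiv:1901.05583.

[14] A. Jasra, K. Kamatani, K. J. H. Law and Y. Zhou. Multilevel particle filters. *SIAM J. Numer. Anal.* 55 (2017).

[15] H. J. Kappen. Linear theory for control of nonlinear stochastic systems. *Phys. Rev. Lett.* 95 (2005).

[16] S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, Part II. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 32 (1985).

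[17] S. Thijssen and H. J. Kappen. Path integral control and state-dependent feedback. *Phys. Rev. E* 91 (2015).
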